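\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Cn}{\mathcal C}
\newcommand{\Gn}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\card}{card}

\begin{document}

\title[Optimal quantization for Cantor distributions]{Optimal quantization for Cantor distributions with arbitrary weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P=p\,P\circ S_1^{-1}+(1-p)\,P\circ S_2^{-1}$, where $S_1(x)=ax$, $S_2(x)=bx+1-b$, $a,b>0$, $a+b<1$ and $0<p<1$. For two nonuniform choices of $(a,b,p)$, L.~Roychowdhury obtained the optimal sets of $n$-means by an induction formula that splits one basic interval at a time. We prove that, if the Cantor set has thickness at most one, that is, $\min\{a,b\}\le 1-a-b$, then this formula gives optimal sets for all $n$ if and only if it does so for $n=2$. The bound one cannot be increased. We deduce that the formula works for every $p$ if and only if $\max\{a,b\}\le\min\{1-a-b,\sqrt2-1\}$, a range which includes the middle-third Cantor set. For $(a,b)=(\frac14,\frac12)$ it works if and only if $p\ge\frac14$. In these cases we give closed formulas for the optimal sets, their number and the quantization errors. For arbitrary parameters we give a modified induction formula, which takes as input the optimal sets up to an explicit size.
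\end{abstract}

\maketitle

\section{Introduction}

To quantize a probability distribution is to replace it by one with finitely many values, losing as little as possible. The problem comes from signal processing; see \cite{GN} for its history and \cite{GL1} for the mathematical theory. Although the asymptotic behavior of the error is understood in great generality, the optimal quantizers themselves are known for few distributions.

Let $P$ be a Borel probability measure on $\R$ with compact support. Its \emph{$n$th quantization error} is
\[V_n:=\inf\Big\{\int\min_{c\in\alpha}(x-c)^2\,dP(x):\ \alpha\subset\R,\ 1\le\card(\alpha)\le n\Big\}.\]
A set attaining the infimum is an \emph{optimal set of $n$-means}, and $\Cn_n$ denotes the family of these sets.

Throughout the paper $a,b,p,q$ are positive numbers with $p+q=1$ and $g:=1-a-b>0$. Put $S_1(x)=ax$ and $S_2(x)=bx+1-b$. The \emph{Cantor distribution} $P$ is the unique probability measure with $P=p\,P\circ S_1^{-1}+q\,P\circ S_2^{-1}$ (see \cite{Hu}). It has no atoms, and its support is a Cantor set whose (Newhouse) \emph{thickness} is
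\[\tau:=\min\{a,b\}/g.\]
For a word $\sigma=\sigma_1\cdots\sigma_k\in\{1,2\}^*$ write $S_\sigma:=S_{\sigma_1}\circ\cdots\circ S_{\sigma_k}$ and $J_\sigma:=S_\sigma([0,1])$, and let $\mu_\sigma$ be the centroid of $J_\sigma$ with respect to $P$. The \emph{weight} of $\sigma$ is $w_\sigma:=w_{\sigma_1}\cdots w_{\sigma_k}$, where $w_1:=pa^2$ and $w_2:=qb^2$. The empty word has weight one.

The \emph{induction formula} is the following rule. Start with the empty word. At each step choose a word $\sigma$ of largest weight among the current words, and replace it by $\sigma1$ and $\sigma2$. After $n-1$ steps take the points $\mu_\sigma$ of the $n$ current words. Let $\Gn_n$ be the family of all sets so obtained. We call the formula \emph{valid} if $\Gn_n\subset\Cn_n$ for all $n$, and \emph{exact} if $\Gn_n=\Cn_n$ for all $n$.

Graf and Luschgy \cite{GL2} proved exactness for $a=b=\frac13$ and $p=\frac12$. Their result was extended to other equally weighted Cantor measures by Kesseb\"ohmer and Zhu \cite{KZ} and by Kreitmeier \cite{K1,K2}. For $a=b$ and $p=\frac12$, M.~K.~Roychowdhury \cite{R2} found the least upper bound $0.43504\ldots$ of the ratios for which the formula is valid. Unequal weights were treated by L.~Roychowdhury \cite{R1}. The main theorem of that paper is the induction formula for $(a,b,p)=(\frac14,\frac12,\frac14)$. The paper also treats $(\frac13,\frac13,\frac{\sqrt5-1}2)$, shows that the formula fails for $(\frac7{16},\frac7{16},\frac12)$, and leaves open a closed formula. A particular system of infinitely many maps is treated in \cite{RR}. These arguments for unequal weights rest on numerical comparisons at fixed parameter values, and we know of no earlier result covering an interval of values of $p$.

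In this paper the three parameters vary. Section~\ref{sec2} contains the preliminaries. In Section~\ref{sec3} we prove the main result, Theorem~\ref{main}: \emph{if $\tau\le1$, then the induction formula is valid if and only if $\{\mu_1,\mu_2\}$ is an optimal set of two-means, and it is exact if and only if this is the only optimal set of two-means.} In Section~\ref{sec4} we give the closed formula, which holds whenever the induction formula is exact. In Section~\ref{sec5} we study the two-means condition. Theorem~\ref{explicit} shows that the formula is exact for every $p$ if and only if
\[\max\{a,b\}\le\min\{g,\sqrt2-1\},\]
and it determines all admissible $p$ when $\frac14\le\min\{a,b\}\le g$. Both positive examples of \cite{R1} are special cases, and the value $p=\frac14$ used there is the smallest admissible one for its Cantor set. In Section~\ref{sec6} we show that the bound $\tau\le1$ cannot be increased. There we also give, for every Cantor distribution, a finite test for the induction formula and a modified formula that always works. The size of the test depends on the parameters, and we do not describe explicitly all parameters for which the formula is valid. In particular, we do not recover the part $a>\frac13$ of \cite{R2}. No result of \cite{R1} is used in the proofs.

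\section{Preliminaries}\label{sec2}

By an \emph{interval} we mean a subinterval of $[0,1]$ of positive measure, and we identify sets that differ by a $P$-null set. For an interval $E$ write $|E|:=P(E)$, let $\mu_E$ be its centroid, and put $W(E):=\int_E(x-\mu_E)^2dP$. An \emph{$n$-partition} is a partition of $[0,1]$ into $n$ intervals, called \emph{cells}. Its \emph{cost} is the sum of $W$ over the cells.

Optimal sets of $n$-means exist, they have $n$ points, their Voronoi regions have positive measure, and each point is the centroid of its region \cite[Section~4]{GL1}. Hence $V_n$ is the least cost of an $n$-partition, and the optimal sets are the sets of centroids of the optimal partitions. A partition is determined by its centroids, because the centroid of an interval with fixed left end increases strictly with its measure. So we may work with partitions instead of sets.

If $E$ and $F$ are adjacent intervals, with $E$ on the left, then
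\begin{equation}\label{merge}
W(E\cup F)=W(E)+W(F)+M(E,F),\qquad M(E,F):=\frac{|E||F|}{|E|+|F|}(\mu_F-\mu_E)^2.
\end{equation}
This is Ward's merging cost \cite{W}. Using it to test the transfer of mass between cells is the idea of Hartigan's method \cite{Ha}. We have
\begin{equation}\label{forms}
\frac{M(E,F)}{|E|}=(\mu_{E\cup F}-\mu_E)(\mu_F-\mu_E)=\frac{|E\cup F|}{|F|}(\mu_{E\cup F}-\mu_E)^2,
\end{equation}
and the same with $E$ and $F$ interchanged. The quantity $M(E,F)$ increases strictly when $E$ is enlarged to the left or $F$ to the right. Applying $S_\sigma$ multiplies $W$ and $M$ by $w_\sigma$. The reflection $x\mapsto1-x$ interchanges $(a,p)$ and $(b,q)$.

Put $m:=\int x\,dP$, $D:=\mu_2-\mu_1$ and $\Delta:=M(J_1,J_2)$. Since $\mu_1=am$, $\mu_2=1-b+bm$ and $m=p\mu_1+q\mu_2$, we have $D\le\mu_2$, $q(1-b)\le m$, and
\begin{equation}\label{basic}
qD=m(1-a),\quad pD=(1-m)(1-b),\quad \Delta=pqD^2=m(1-m)(1-a)(1-b).
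\end{equation}
By \eqref{merge}, $V_1=\Delta/(1-w_1-w_2)$. Also by \eqref{merge}, the set $\{\mu_1,\mu_2\}$ is optimal if and only if
\begin{equation}\tag{H}\label{H}
M(E,F)\le\Delta\quad\text{for every $2$-partition }(E,F).
\end{equation}

A \emph{tree} is a finite set $T$ of words that contains all prefixes of its elements. Its \emph{leaves} are the words outside $T$ whose proper prefixes all lie in $T$. They form a set $\partial T$ with $\card(T)+1$ elements. We call $\{J_\sigma:\sigma\in\partial T\}$ a \emph{tree partition}, and write $\alpha(T):=\{\mu_\sigma:\sigma\in\partial T\}$. The next lemma is the familiar argument behind Tunstall's algorithm \cite{T}.

\begin{lemma}\label{tree}
The tree partition of $T$ has cost $V_1-\Delta\sum_{\sigma\in T}w_\sigma$. The family $\Gn_n$ consists of the sets $\alpha(T)$, where $T$ is a set of $n-1$ words of largest weight. These $T$ give exactly the tree partitions of least cost with $n$ cells.
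\end{lemma}

\begin{proof}
Splitting $J_\sigma$ into $J_{\sigma1}$ and $J_{\sigma2}$ lowers the cost by $w_\sigma\Delta$. Since $w_{\sigma i}<w_\sigma$, every set of $n-1$ heaviest words is a tree, and every heaviest word outside a tree is a leaf. Thus each step of the induction formula adds to $T$ an arbitrary heaviest word outside $T$.
\end{proof}

We say that a partition \emph{splits} if no cell meets both $J_1$ and $J_2$ in positive measure.

\begin{lemma}\label{reduce}
Let $N\ge1$, and suppose that every optimal partition with more than $N$ cells splits. If $\Gn_n\subset\Cn_n$ for all $n\le N$, then the induction formula is valid. If $\Gn_n=\Cn_n$ for all $n\le N$, then it is exact.
\end{lemma}

\begin{proof}
An optimal $n$-partition with $n>N$ is the union of the images under $S_1$ and $S_2$ of two partitions with fewer cells. Both are optimal, since otherwise the cost could be lowered. Under the first hypothesis we may, by induction, replace both by tree partitions of the same cost. So some optimal $n$-partition is a tree partition. Under the second hypothesis both are already tree partitions, by induction. So every optimal $n$-partition is a tree partition. Now apply Lemma~\ref{tree}.
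\end{proof}

\section{Optimal sets for all $n$ when the thickness is at most one}\label{sec3}

We first prove two estimates for $2$-partitions, and then use them to show that optimal partitions split. Put
\[\rho:=b\sqrt{m\mu_2}.\]

\begin{lemma}\label{easy}
Every $2$-partition $(E,F)$ satisfies $M(E,F)\le m|E|$ and $M(E,F)\le(1-m)|F|$. If \eqref{H} holds, then $M(E,F)\le m\mu_2|E|$.
\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{forms}. If $|E|\le p$, then $\mu_F\le\mu_2$, and \eqref{forms} gives the third. If $|E|>p$, then \eqref{H} and \eqref{basic} give $M(E,F)/|E|\le qD^2\le m\mu_2$.
\end{proof}

\begin{lemma}\label{key}
Assume \eqref{H} and $b\ge\frac13$. Let $(E,F)$ be a $2$-partition, and put $\Gamma:=M(E,F)$, $u:=|F|$ and $y:=1-\mu_F$. Then
\[\frac\Gamma u+\Big(\sqrt{\Gamma/q}+\rho\Big)^2\le(1+y)^2.\]
\end{lemma}

\begin{proof}
By \eqref{forms}, $\Gamma=\frac u{1-u}(1-m-y)^2$, so that $\Gamma/u=\Gamma+(1-m-y)^2$. Define $\Phi(\xi):=\big(q\xi^2+(\xi+\rho)^2\big)^{1/2}$ for $\xi\ge0$. The assertion is equivalent to
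\begin{equation}\label{goal}
\Phi\big(\sqrt{\Gamma/q}\big)^2\le(2-m)(m+2y).
\end{equation}
The function $\Phi$ is increasing, and Lipschitz with constant $\sqrt2$. Write $e:=1-b$. Convexity of the square gives
\begin{equation}\label{Phi}
\Phi(\xi)^2\le q\xi^2+\xi^2/e+bm\mu_2.
\end{equation}

Case 1. $2(2-m)y\ge e(1-2m)$.

By \eqref{basic}, $\Delta\le m(1-m)e$ and $\Delta/(qe)=(1-m)D\le(1-m)(e+bm)$. Hence \eqref{H} and \eqref{Phi} yield
\[\Phi\big(\sqrt{\Gamma/q}\big)^2\le m(1-m)e+(1-m)(e+bm)+bm=m(2-m)+e(1-2m),\]
and \eqref{goal} follows.

Case 2. $2(2-m)y<e(1-2m)$.

Then $m<\frac12$. Put $y':=y/b$. Since $e\le2b$ and $e\le\frac23$,
\begin{equation}\label{ysmall}
y'<\frac{1-2m}{2-m}<1-m,\qquad y<\frac{1-2m}{3(2-m)}.
\end{equation}
Thus $\mu_F>\mu_2$, and so $F=S_2(F')$ for a $2$-partition $(E',F')$ with $\mu_{F'}=1-y'$ and $u':=|F'|=u/q$. From $u'(1-y')\le m$ and \eqref{ysmall} we get
\begin{equation}\label{usmall}
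u'\le\frac{m(2-m)}{1+m}\le\frac12.
\end{equation}
Now $1-m-y=(1-m-y')+ey'$, where $ey'\le2y$, and $1-u\ge1-u'\ge\frac12$. Applying \eqref{H} to $(E',F')$, we obtain
\[\sqrt{\Gamma/q}=\sqrt{\frac{u'}{1-u}}\,(1-m-y)\le\sqrt{M(E',F')}+2y\sqrt{2u'}\le\sqrt\Delta+2y\sqrt{2u'}.\]
Since $m<\frac12$, we have $b\mu_2=b-b^2(1-m)\le\frac1{4(1-m)}\le\frac{1+2m}4$. Together with \eqref{Phi}, $\Delta\le m(1-m)e$ and $qe\le m$, this gives
\[\Phi(\sqrt\Delta)^2\le m(1-m^2+b\mu_2)\le m\Big(\frac{3-m}2-\big(m-\tfrac12\big)^2\Big)\le m\,\frac{3-m}2.\]
By the Lipschitz bound and the Cauchy--Schwarz inequality,
\[\Phi\big(\sqrt{\Gamma/q}\big)^2\le\Big(\sqrt{m(3-m)/2}+4y\sqrt{u'}\Big)^2\le(m+2y)\Big(\frac{3-m}2+8u'y\Big).\]
Finally, \eqref{ysmall} and \eqref{usmall} give
\[8u'y\le\frac{8m(1-2m)}{3(1+m)}\le\frac{1-m}2,\]
where the last inequality is $29m^2-16m+3\ge0$, which holds for all real $m$. This proves \eqref{goal}.
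\end{proof}

\begin{prop}\label{splits}
Assume \eqref{H} and $\tau\le1$. Then every optimal $n$-partition with $n\ge3$ splits.
\end{prop}

\begin{proof}
By reflection we may assume that $a\le b$, so that $a\le g$. Suppose that an optimal partition has a cell $K=A\cup B$, where $A=K\cap J_1$ and $B=K\cap J_2$ both have positive measure.

Step 1. \emph{$K$ is neither the first nor the last cell.}

Suppose that $K$ is the first cell, so that $A=J_1$, and let $R$ be the second cell. As $n\ge3$, $R$ is a proper part of $J_2\setminus B$. By \eqref{H}, $W(J_1\cup B)+W(J_2\setminus B)\ge W(J_1)+W(J_2)$. By \eqref{merge}, this gives
\[M(J_1,B)\ge M(B,J_2\setminus B)>M(B,R).\]
So replacing the cells $K,R$ by $J_1,B\cup R$ lowers the cost, a contradiction. The case of the last cell is symmetric.

Step 2. \emph{Comparison with other partitions.}

Let $L\subset J_1$ and $R\subset J_2$ be the neighbors of $K$. Put $I:=B\cup R$ and
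\[X:=M(L,A),\qquad Y:=M(B,R),\qquad Z:=M(A,B),\qquad d:=\mu_B-\mu_A.\]
The three cells $L,K,R$ together cost $W(L\cup A)+W(I)-X-Y+Z$. Comparison with the cells $L,A,I$ gives $Z\le Y$. Next, cut $I$ in any way into two intervals $B'$ and $I\setminus B'$, and put $Y':=M(B',I\setminus B')$. Comparison with the cells $L\cup A,B',I\setminus B'$ gives $Y'\le X+Y-Z$. For $B'=B$ this says that $Z\le X$. Since $XY-Z(X+Y-Z)=(X-Z)(Y-Z)\ge0$, we have shown that
\begin{equation}\label{exchange}
Z\le X,\qquad Z\le Y,\qquad ZY'\le XY.
\end{equation}
Moreover, by the definition of $M$,
\begin{equation}\label{dsq}
d^2=\frac Z{|A|}+\frac Z{|B|}.
\end{equation}
We have $X\le M(J_1\setminus A,A)$ and $Y\le M(B,J_2\setminus B)$. Hence \eqref{exchange}, \eqref{dsq} and the first two bounds of Lemma~\ref{easy} give $d^2\le a^2(1-m)+b^2m\le b^2$. If $b<\frac13$, this contradicts $d>g>\frac13$. So $b\ge\frac13$.

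Step 3. \emph{We claim that}
\begin{equation}\label{claim}
\sqrt{Z/|B|}\le\sqrt{X/(pq)}+a\rho.
\end{equation}
If $B\supset J_{21}$, then $|B|\ge pq$, and \eqref{claim} follows from $Z\le X$. So let $B$ be a proper part of $J_{21}$. Scaling the third bound of Lemma~\ref{easy} by $S_{21}$ gives
\begin{equation}\label{inner}
M(B,J_{21}\setminus B)\le a^2\rho^2|B|.
\end{equation}
If $I\subset J_{21}$, then $Z\le Y\le M(B,J_{21}\setminus B)$, and \eqref{claim} follows again.

There remains the case $B\subsetneq J_{21}\subsetneq I$. Take $B'=J_{21}$. Since $R$ contains both $I\setminus J_{21}$ and $J_{21}\setminus B$,
\[\frac{|I|}{|R|}\le\frac{|I|}{|I\setminus J_{21}|}\qquad\text{and}\qquad\frac{|I|}{|R|}=1+\frac{|B|}{|R|}\le\frac{|J_{21}|}{|J_{21}\setminus B|}.\]
Using the last expression in \eqref{forms} three times, and then \eqref{inner}, we obtain
\[\sqrt{Y/|B|}=\sqrt{|I|/|R|}\,\big((\mu_I-\mu_{21})+(\mu_{21}-\mu_B)\big)\le\sqrt{Y'/(pq)}+a\rho.\]
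Multiply by $\sqrt{Z/Y}\le1$ and use $ZY'/Y\le X$. This proves \eqref{claim}.

Step 4. \emph{Conclusion.}

Write $A=S_1(F)$, where $(E,F)$ is a $2$-partition, and let $\Gamma,u,y$ be as in Lemma~\ref{key}. Then $|A|=pu$ and $Z\le X\le pa^2\Gamma$. By \eqref{dsq}, \eqref{claim} and Lemma~\ref{key},
\[d^2\le a^2\Big(\frac\Gamma u+\big(\sqrt{\Gamma/q}+\rho\big)^2\Big)\le a^2(1+y)^2.\]
On the other hand, $\mu_B>1-b$ and $\mu_A=a(1-y)$, so $d>g+ay\ge a(1+y)$. This contradiction proves the proposition.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $P$ be a Cantor distribution with $\min\{a,b\}\le1-a-b$. The induction formula is valid if and only if $\{\mu_1,\mu_2\}$ is an optimal set of two-means. It is exact if and only if $\{\mu_1,\mu_2\}$ is the only optimal set of two-means.
\end{theorem}

\begin{proof}
The conditions are necessary, since $\{\mu_1,\mu_2\}$ is the only member of $\Gn_2$. Either condition implies \eqref{H}, and $\Gn_1=\Cn_1$ always holds. So sufficiency follows from Proposition~\ref{splits} and Lemma~\ref{reduce} with $N=2$.
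\end{proof}

\section{A closed formula}\label{sec4}

When the induction formula is exact, the optimal sets of $n$-means can be written down without knowing those of $(n-1)$-means. For $t>0$ put
\[\nu(t):=\sum_{w_1^iw_2^j>t}\binom{i+j}i,\qquad\kappa(t):=\sum_{w_1^iw_2^j=t}\binom{i+j}i,\]
where $i,j$ run over the nonnegative integers.

\begin{prop}\label{closed}
Suppose that the induction formula is exact, and let $n\ge1$. Let $t$ be the unique number with $\nu(t)<n\le\nu(t)+\kappa(t)$, and put $\ell:=n-1-\nu(t)$. Then the optimal sets of $n$-means are the sets
\[\alpha\big(\{\sigma:w_\sigma>t\}\cup U\big),\qquad U\subset\{\sigma:w_\sigma=t\},\quad\card(U)=\ell.\]
There are $\binom{\kappa(t)}\ell$ of them, and
\[V_n=\Delta\Big(\frac1{1-w_1-w_2}-\sum_{w_1^iw_2^j>t}\binom{i+j}iw_1^iw_2^j-\ell t\Big).\]
\end{prop}

\begin{proof}
There are $\binom{i+j}i$ words with $i$ ones and $j$ twos. So $\nu(t)$ words have weight greater than $t$, and $\kappa(t)$ words have weight $t$. Now apply Lemma~\ref{tree}, noting that different trees give different partitions.
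\end{proof}

\begin{remark}
For $(a,b,p)=(\frac14,\frac12,\frac14)$ we have $w_1=\frac1{64}$, $w_2=\frac3{16}$ and $\Delta=\frac1{12}$. For $n=70$ one finds $t=w_1^2w_2^4$, $\nu(t)=62$ and $\kappa(t)=15$. So there are $\binom{15}7=6435$ optimal sets, as listed in \cite[Table~1]{R1}. Proposition~\ref{closed} accounts in the same way for the rows of Pascal's triangle visible in that table.
\end{remark}

\section{Quantizers for explicit families of Cantor distributions}\label{sec5}

In this section we study the two-means condition. The thickness is unrestricted unless stated otherwise. For $0<v\le1$ let $E_v$ be the initial interval of measure $v$, and let $\mu(v)$ be its centroid. Note that $\mu(pv)=a\mu(v)$. For $0<v<1$ put
\[\Gamma(v):=M(E_v,[0,1]\setminus E_v)=\frac v{1-v}(m-\mu(v))^2.\]
This function is continuous and tends to zero at both ends. Its maximizers correspond to the optimal $2$-partitions, and $\Gamma(p)=\Delta$. Define
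\[z(v):=\frac bD(m-\mu(v)),\qquad f(v):=\frac{v\,z(v)^2}{p(1-v)}+2z(v)-1=qb^2\,\frac{\Gamma(v)}\Delta+2z(v)-1.\]
The function $z$ is positive and strictly decreasing on $(0,1)$. By \eqref{basic},
\[z(0+)=\beta:=\frac{qb}{1-a},\qquad z(p)=qb.\]

\begin{lemma}\label{two}
\textup{(i)} If \eqref{H} holds, then $2qb\le1-a$ and $qb(b+2)\le1$.

\textup{(ii)} If $0<v<1$ and $p+qv$ is a maximizer of $\Gamma$, then $f(v)\ge0$ and $qb^2+2z(v)\ge1$.
\end{lemma}

\begin{proof}
Let $B=S_2(E_v)$ and $z=z(v)$. Then $|B|=qv$ and $\mu_2-\mu_B=Dz$. By \eqref{merge} and \eqref{forms},
\begin{align*}
\Gamma(p+qv)-\Delta&=M(B,J_2\setminus B)-M(J_1,B)\\
&=qvD^2\Big(\frac{z^2}{1-v}-\frac{p(1-z)^2}{p+qv}\Big)=\frac{v\Delta}{p+qv}\,f(v).
\end{align*}
So \eqref{H} implies $f(0+)\le0$ and $f(p)\le0$, which is (i).

In (ii), write the maximum as $\lambda\Delta$, where $\lambda\ge1$. Then $f(v)\ge0$. Since $\Gamma(v)\le\lambda\Delta$,
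\[\lambda-1\le\frac v{p+qv}\big(qb^2(\lambda-1)+qb^2+2z-1\big).\]
As $qvb^2<p+qv$, this forces $qb^2+2z-1\ge0$.
\end{proof}

\begin{lemma}\label{nomax}
The function $\Gamma$ has no maximizer in $(p,1)$ under each of the following conditions:
\begin{enumerate}
\item[(A)] $qb^2+2\beta\le1$;
\item[(B)] $a+2b\le1$ and $b\le\sqrt2-1$;
\item[(C)] $\frac14\le a\le b$, $2a+b\le1$ and $\beta\le\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $p+qv$ is a maximizer, and write $z=z(v)$. Since $z<\beta$, Lemma~\ref{two}(ii) excludes (A).

Under (B) or (C) we have $qb(b+2)<1$. For (B) this holds because $b(b+2)\le1$. For (C) it holds because $qb\le\frac38$ and $b\le\frac12$. Hence Lemma~\ref{two}(ii) gives $z>qb=z(p)$, that is, $v=pt$ with $0<t<1$. We shall reach a contradiction by showing that
\[f(v)=\frac{tz^2}{1-pt}+2z-1<0.\]

Case (B). Here $z<\beta\le q/2$ and $1-pt>q$. If $t\le4p$, then $f(v)+1\le pq+q<1$. So let $4p<t<1$. Since $(m-x)_+\le m(1-x)$ on $[0,1]$, we have $t(m-\mu(t))\le m(1-m)$. By \eqref{basic} and $D=m(1-a)+(1-m)(1-b)\le\max\{1-a,1-b\}$, we obtain
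\[z=qb+az(t)\le q\Big(b+\frac{\gamma p}t\Big),\qquad\text{where }\gamma:=\frac{ab}{1-\max\{a,b\}}\le a.\]
Moreover $2(1+b)\gamma\le1$. Indeed, if $a\le b$, then $b(1+b)\le1-b$ gives $2(1+b)\gamma\le2a<1$. If $a>b$, then $2b\le1-a$ gives $2(1+b)\gamma\le a(1+b)<1$. Now
\[f(v)+1\le h(t):=qt\Big(b+\frac{\gamma p}t\Big)^2+2q\Big(b+\frac{\gamma p}t\Big),\]
and $h$ is convex. Since $b+\gamma/4\le\frac12$, we have $h(4p)\le q(1+p)<1$. Also
\[h(1)=q\big(b(b+2)+2(1+b)\gamma p+\gamma^2p^2\big)\le q(1+p+p^2)<1.\]
Hence $f(v)<0$.

Case (C). Here $a\le\frac13$ and $b\le\frac12$. Put $\eps:=1-2\beta\in[0,1)$ and $c:=2b/D$. By \eqref{basic},
\[cm=1-\eps,\qquad c=1-\eps+\frac{2bp}{1-b},\qquad1-2z=\eps+ac\,\mu(t).\]
From $(1-\eps)(1-a)=2bq\le q$ we get
\begin{equation}\label{pbound}
p\le a+\eps(1-a).
\end{equation}
We claim that $\phi(s):=4\eps+c\mu(s)-s$ is nonnegative on $(0,1]$. By \eqref{pbound},
\[\phi(ps)-a\phi(s)=4\eps(1-a)-(p-a)s\ge0.\]
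So it suffices to consider $p\le s\le1$. Also $\phi(1)=3\eps\ge0$, and therefore $\phi(p)\ge0$. For $p\le s\le1$ we have $s\mu(s)\ge p\mu(p)+(1-b)(s-p)$ and $s\mu(s)\ge m-(1-s)$. These give, respectively,
\[s\phi(s)\ge(s-p)(s_0-s)\qquad\text{and}\qquad s\phi(s)\ge(1-s)(1+s-c)+\eps(4s-1),\]
where $s_0:=4\eps+c(1-b)-p$. The first bound proves the claim for $s\le s_0$. The second proves it for $s\ge s_0$, provided that $s_0\ge\frac14$ and $s_0\ge c-1$. Now
\[s_0=4\eps+(1-\eps)(1-b)-(1-2b)p\ge b\ge\tfrac14.\]
Further, $cb\le b+p$ because $b\le\frac12$. So \eqref{pbound} gives
\[s_0-(c-1)=1+4\eps-cb-p\ge1+4\eps-b-2p\ge1-b-2a\ge0.\]
The claim is proved.

Since $a\ge\frac14$, the claim yields $1-2z\ge\frac14(4\eps+c\mu(t))\ge t/4$. By Lemma~\ref{two}(ii), $\eps\le1-2z\le qb^2\le q/4$. Then \eqref{pbound} gives $p\le\frac13+\frac23\eps\le\frac13+\frac q6$, that is, $p\le\frac37$. Hence
\[4z^2\le(1-t/4)^2\le1-\tfrac7{16}t<1-pt,\]
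and so $f(v)<t/4-t/4=0$.
\end{proof}

\begin{theorem}\label{explicit}
\textup{(i)} Fix $a$ and $b$. If
\[\max\{a,b\}\le\min\{1-a-b,\ \sqrt2-1\},\]
then the induction formula is exact for every $p\in(0,1)$. Otherwise there is a $p$ for which it fails at $n=2$.

\textup{(ii)} Let $\frac14\le a\le b$ and $2a+b\le1$. If $q\le\frac{1-a}{2b}$, then the induction formula is exact. Otherwise it fails at $n=2$.

\textup{(iii)} The induction formula is exact whenever $\tau\le1$ and
\begin{equation}\label{suff}
pa\Big(a+\frac2{1-b}\Big)\le1,\qquad qb\Big(b+\frac2{1-a}\Big)\le1.
\end{equation}
\end{theorem}

\begin{proof}
In each positive assertion $\tau\le1$. So by Theorem~\ref{main} it suffices to exclude maximizers of $\Gamma$ in $(p,1)$ and in $(0,p)$. For the first interval we apply Lemma~\ref{nomax} to $P$, and for the second we apply it to the reflection of $P$. In (i) we use (B) both times, and in (iii) we use (A) both times. In (ii) we use (C) for $P$ and (B) for its reflection, which is allowed because $b+2a\le1$ and $a\le\frac13$.

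The negative assertion in (ii) is Lemma~\ref{two}(i). Finally, suppose that \eqref{H} holds for every $p$. Letting $q\to1$ in Lemma~\ref{two}(i) gives $b\le g$ and $b\le\sqrt2-1$. By reflection, the same bounds hold for $a$.
\end{proof}

\begin{remark}
For $a=b$ the formula is exact for all $p$ if and only if $a\le\frac13$. Thus Proposition~\ref{closed} gives all optimal sets for every Bernoulli measure with positive weights on the middle-third Cantor set, including the golden ratio example of \cite{R1}. For $(a,b)=(\frac14,\frac12)$ the formula is exact if and only if $p\ge\frac14$. The main theorem of \cite{R1} is the endpoint of this interval.
\end{remark}

\section{Cantor distributions of arbitrary thickness}\label{sec6}

We first show that the bound on the thickness in Theorem~\ref{main} cannot be increased.

\begin{prop}\label{sharp}
For every $\tau\in(1,2)$ there is a Cantor distribution of thickness $\tau$ such that $\Gn_2=\Cn_2$, but no member of $\Gn_3$ is optimal.
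\end{prop}

\begin{proof}
Take $p=\frac34$, $g=a/\tau$ and $b=1-a-g$, with $a$ small. As $a\to0$, the left sides in \eqref{suff} tend to $\frac{3\tau}{2(1+\tau)}<1$ and $\frac34$. So for small $a$, Lemma~\ref{nomax}(A), applied to $P$ and to its reflection, gives $\Gn_2=\Cn_2$.

For small $a$ we also have $w_2>w_1$, so the only member of $\Gn_3$ is $\{\mu_1,\mu_{21},\mu_{22}\}$. By \eqref{basic}, $m\to0$ as $a\to0$. Hence, for small $a$,
\[\mu_1+\mu_{21}=a\Big(1+\frac1\tau+m(1+b)\Big)<2a.\]
Since $a$ belongs to the support of $P$, a part of $J_1$ of positive measure is strictly closer to $\mu_{21}$ than to $\mu_1$. Therefore the partition $J_1,J_{21},J_{22}$ is not optimal, and neither is its set of centroids.
\end{proof}

For arbitrary parameters, finitely many optimal sets still generate optimal sets of every size. We need two lemmas. The first is a quantitative form of the known fact that large optimal sets respect the first level of a strongly separated self-similar measure; compare \cite[Section~14]{GL1}. Let $k$ be the least positive integer with $\max\{a,b\}^k\le g/4$, and put
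\[N:=\big\lfloor 2g^{-1}\min\{p,q\}^{-k/2}\big\rfloor.\]

\begin{lemma}\label{large}
Every optimal partition with more than $N$ cells splits.
\end{lemma}

\begin{proof}
Suppose that an optimal $n$-partition does not split. Then one Voronoi region of its set of centroids $\alpha$ contains $[a,1-b]$. So one of the points $a$ and $1-b$ has distance at least $g/2$ from $\alpha$. This point lies in some $J_\sigma$ with $\sigma$ of length $k$, and all of $J_\sigma$ has distance at least $g/4$ from $\alpha$. Thus $V_n\ge\min\{p,q\}^kg^2/16$. Equally spaced points give $V_n\le1/(4n^2)$. Hence $n\le N$.
\end{proof}

The second lemma is due, for finite point sets, to Aggarwal, Schieber and Tokuyama \cite{AST}. We include their exchange argument in our setting.

\begin{lemma}\label{convex}
The sequence $\delta_n:=V_n-V_{n+1}$ is nonincreasing.
\end{lemma}

\begin{proof}
Describe a partition by the measures of the initial intervals ending at its cuts. For $n\ge2$, let $0=x_0<\dots<x_{n-1}=1$ and $0=y_0<\dots<y_{n+1}=1$ describe optimal partitions. Let $i\ge1$ be the least index with $y_{i+1}\le x_i$; the index $n-1$ has this property. Then $x_{i-1}<y_i<y_{i+1}\le x_i$. Let $E,F,G$ be the three consecutive intervals with these ends, where $G$ may be null. The sequences
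\[(x_0,\dots,x_{i-1},y_{i+1},\dots,y_{n+1})\qquad\text{and}\qquad(y_0,\dots,y_i,x_i,\dots,x_{n-1})\]
describe two $n$-partitions. By \eqref{merge}, their total cost is
\[V_{n-1}+V_{n+1}+M(E,F)-M(E,F\cup G)\le V_{n-1}+V_{n+1}.\]
Hence $2V_n\le V_{n-1}+V_{n+1}$.
\end{proof}

\begin{theorem}\label{general}
Let $P$ be any Cantor distribution, and let $N$ be as above.

\textup{(i)} The induction formula is valid if and only if $\Gn_n\subset\Cn_n$ for all $n\le N$. It is exact if and only if $\Gn_n=\Cn_n$ for all $n\le N$.

\textup{(ii)} Let $n\ge1$, $\alpha\in\Cn_n$ and $T:=\{\sigma:\card(\alpha\cap J_\sigma)>N\}$. Then
\[\alpha=\bigcup_{\sigma\in\partial T}S_\sigma(\alpha_\sigma),\qquad\text{where }\alpha_\sigma\in\Cn_{n_\sigma}\text{ and }1\le n_\sigma\le N.\]
Choose $\sigma\in\partial T$ for which $w_\sigma\delta_{n_\sigma}$ is largest, and replace $\alpha_\sigma$ by any member of $\Cn_{n_\sigma+1}$. The resulting set is an optimal set of $(n+1)$-means, and $V_{n+1}=V_n-w_\sigma\delta_{n_\sigma}$.
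\end{theorem}

\begin{proof}
Part (i) follows from Lemmas~\ref{large} and~\ref{reduce}. Repeated use of Lemma~\ref{large}, as in the proof of Lemma~\ref{reduce}, gives the decomposition in (ii), together with $V_n=\sum_{\sigma\in\partial T}w_\sigma V_{n_\sigma}$. The new set has at most $n+1$ points, and its error is at most $V_n-w_\sigma\delta_{n_\sigma}$ for the chosen $\sigma$. So it suffices to prove that
\begin{equation}\label{maxdelta}
\delta_n\le\max_{\sigma\in\partial T}w_\sigma\delta_{n_\sigma}.
\end{equation}
This is trivial for $n\le N$. Let $n>N$, and let $\alpha$ have $j$ points in $J_1$ and $l$ points in $J_2$. An optimal $(n+1)$-partition splits, say into $j'$ and $l'$ cells, and then $j'>j$ or $l'>l$. If $j'>j$, Lemma~\ref{convex} gives
\[V_n\le w_1V_{j'-1}+w_2V_{l'}=V_{n+1}+w_1\delta_{j'-1}\le V_{n+1}+w_1\delta_j.\]
The other case is symmetric. Thus $\delta_n\le\max\{w_1\delta_j,w_2\delta_l\}$. Now \eqref{maxdelta} follows by induction, applied to the optimal sets $S_1^{-1}(\alpha\cap J_1)$ and $S_2^{-1}(\alpha\cap J_2)$.
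\end{proof}

\begin{remark}
Part (ii) uses only optimal sets with at most $N+1$ points. It applies in particular to the distribution with $(a,b,p)=(\frac7{16},\frac7{16},\frac12)$, for which the original formula fails. We do not know whether $N$ in part (i) can be replaced by a constant independent of $(a,b,p)$. By Proposition~\ref{sharp}, such a constant would be at least three.
\end{remark}

\end{document}
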